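# Characterizing the Surrogate Gap in Online Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaptron makes, in expectation, at most a constant number of mistakes more than the surrogate loss of the best linear predictor. We determine when such a guarantee is possible for an arbitrary class of predictors and an arbitrary nonnegative surrogate loss. A combinatorial parameter, the gap dimension, defines a critical coefficient $\alpha^\star$. The regret against $\alpha$ times the surrogate loss is linear in the horizon for $\alpha<\alpha^\star$ and bounded for $\alpha>\alpha^\star$. With finitely many labels, bandit feedback has the same critical coefficient. In particular, every class that is online learnable under the logistic, hinge, or smooth hinge loss has bounded surrogate regret, even with bandit feedback.

For gap dimension $d$ and coefficient $1+\varepsilon$, the worst-case regret is $\Theta(d/\varepsilon)$ with full information and $\Theta\big(\frac{Kd}{\varepsilon}\log_K\frac K\varepsilon\big)$ with bandit feedback on $K\ge3$ labels. As a special case, the worst-case bandit regret of classes with Littlestone dimension $d$ is $\Theta\big(\sqrt{KdT\log_K(T/d)}\big)$. The logarithm, which can be removed for two labels, is therefore necessary for three.

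## 1 Introduction

An online classifier receives instances one at a time and guesses their labels. With full information it is then told the correct label. With bandit feedback, as when a system recommends a single item, it only finds out whether its guess was right. Performance is commonly measured against a surrogate loss, through guarantees of the form

$$
\mathbb E\Big[\sum_{t=1}^T \mathbb 1[y_t'\ne y_t]\Big]\le \alpha\,\mathbb E\Big[\sum_{t=1}^T\ell(f,x_t,y_t)\Big]+\mathcal R\qquad\text{for all } f\in\mathcal F. \tag{1}
$$

Here $y'_t$ is the guess and $\mathcal F$ is a class of comparators. For $\alpha=1$, the term $\mathcal R$ is called the surrogate regret.

Van der Hoeven (2020) showed that for linear predictors with full information, a randomized learner can make the surrogate regret independent of $T$. His algorithm, Gaptron, uses the gap between the surrogate and the zero-one loss to cancel the squared gradients in the analysis of gradient descent. With bandit feedback his bound grows as $\sqrt T$. This leaves open what causes bounded regret, which classes admit it, and whether it depends on the feedback.

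We answer these questions with a parameter $d_\alpha(\mathcal F)$, the *gap dimension*. Let $\alpha^\star$ be the coefficient at which it becomes finite. Below $\alpha^\star$, every learner has linear regret in (1). Above $\alpha^\star$, the regret is bounded under both kinds of feedback (Theorem 1). We assume no convexity, smoothness, or linear structure. The bounds behind this statement have the optimal worst-case dependence on the dimension, on the number of labels, and on the slack in the coefficient (Theorems 2, 5 and 6).

For the standard surrogates, every online learnable class has $\alpha^\star<1$, however slow its ordinary learning rate. For the binary hinge loss, the gap dimension equals a sequential fat-shattering dimension, and only the scales near 1 matter. Consequently, a Banach space admits Gaptron's guarantee for all comparator norms exactly when it is superreflexive.

The proofs share one device. Every comparator is matched by a randomized predictor that needs at most $d_\alpha(\mathcal F)$ corrections. With full information we chain together such predictors, corrected at different rates. With bandit feedback we charge the regret to the entropy of the corrections. The learners we obtain are not claimed to be computationally efficient.

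Table 1 summarizes the results and earlier work. Van der Hoeven et al. (2021), Sakaue et al. (2024) and Shibukawa et al. (2025) extend Gaptron to feedback graphs and structured prediction, always with linear predictors. The first and third of these papers ask whether $\sqrt T$ is necessary with bandit feedback. Foster and Krishnamurthy (2018) treat surrogate losses for general classes under bandit feedback, with bounds that grow polynomially in $T$.

For the zero-one loss, the relevant parameter is the dimension of Littlestone (1988), brought to the agnostic setting by Ben-David et al. (2009). The optimal full information regret is due to Alon et al. (2021) for two labels and to Ashkezari and Ben-David (2026) for arbitrary labels. The bandit problem was introduced by Kakade et al. (2008) and studied for general classes by Daniely and Helbertal (2013), Filmus et al. (2024) and Erez et al. (2024). Closer comparisons follow the theorems.

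**Table 1.** Regret bounds. Linear predictors have Frobenius norm at most $B$ and instances have norm at most 1. $L$ is a known bound on the comparator's loss. $\Theta$ refers to the worst case over classes, and the bandit lower bounds need $K\ge3$ and $d\ge12$.

| Reference | Comparators | Benchmark | Full information | Bandit |
|---|---|---|---|---|
| van der Hoeven (2020) | linear | logistic, hinge, smooth hinge | $O(KB^2)$ | $O(KB\sqrt T)$ |
| Sakaue et al. (2024), Shibukawa et al. (2025) | linear | logistic | $O(B^2)$ | $O(B\sqrt{KT})$ |
| Ashkezari and Ben-David (2026), Daniely and Helbertal (2013) | Littlestone dimension $d$ | zero-one | $\Theta(\sqrt{dT})$ | $O(\sqrt{KdT\ln(KT)})$ |
| This work | gap dimension $d$ | $(1+\varepsilon)\times$ any loss | $\Theta(d/\varepsilon)$ | $\Theta(\frac{Kd}\varepsilon\log_K\frac K\varepsilon)$ |
| This work | any online learnable class | logistic, hinge, smooth hinge | bounded | bounded |
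| This work | Littlestone dimension $d$ | zero-one | $O(\sqrt{dL}+d)$ | $\Theta(\sqrt{KdT\log_K(T/d)})$ |

## 2 Preliminaries

**Notation.** We write $z_+=\max\{z,0\}$. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. The relative entropy between Bernoulli distributions with means $u$ and $s$ is $\mathrm{kl}(u,s)$. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Multiclass Classification

Let $\mathcal X$ be a set of instances and $\mathcal Y$ a set of $K\ge2$ labels. Let $\mathcal F$ be a nonempty set of comparators, and let $\ell:\mathcal F\times\mathcal X\times\mathcal Y\to[0,\infty)$ be any function. Put $L_T(f)=\sum_{t\le T}\ell(f,x_t,y_t)$.

In round $t$ the environment chooses $(x_t,y_t)$ as a function of the earlier predictions. The learner sees $x_t$ and draws a prediction $y_t'$. It then observes $y_t$ (full information) or $\mathbb 1[y'_t=y_t]$ (bandit feedback). Guarantees against deterministic environments extend to random ones by averaging.

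Let $\mathcal R(\alpha)$ be the infimum of all $\mathcal R\ge0$ for which one full information learner satisfies (1) for every $T$ and every environment. Define $\mathcal R^{\mathrm b}(\alpha)$ in the same way for bandit feedback. Both may be infinite. As in van der Hoeven (2020), the comparator in (1) is fixed outside the expectation. The label set may be infinite in Sections 3 and 4.1, and is finite elsewhere.

## 3 The Gap Dimension

A *label tree* is a finite rooted tree in which each internal node carries an instance $x$ and a finite set $S\subseteq\mathcal Y$ with $|S|\ge2$. The node has one outgoing edge for each $y\in S$. A path from the root to a leaf thus spells out a sequence of examples.

**Definition 1.** A set $V\subseteq\mathcal F$ *$\alpha$-shatters* a label tree if its edges can be given budgets $b\in[0,1)$ such that:

1. at every internal node, $\sum_{y\in S}(1-b(y))>1$;
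2. for every path from the root to a leaf, some $f\in V$ satisfies $\alpha\ell(f,x_t,y_t)\le b_t(y_t)$ at every step.

The *gap dimension* $d_\alpha(V)$ is the supremum of all $n$ such that $V$ $\alpha$-shatters a tree whose leaves all have depth $n$. We set $d_\alpha(\emptyset)=-1$ and $d_\alpha=d_\alpha(\mathcal F)$.

To keep its probability of error on label $y$ within the budget, a learner must give $y$ probability at least $1-b(y)$. Condition 1 says that no learner can meet all the budgets at a node. Condition 2 says that a comparator chosen in hindsight meets them all along the path. For the zero-one loss, $d_1$ is the multiclass Littlestone dimension.

The next lemma plays the role of Gaptron's gap map. It is a randomized version of the Standard Optimal Algorithm of Littlestone (1988), and is proved in Appendix A.

**Lemma 1.** Suppose that $d_\alpha<\infty$. For every nonempty $V\subseteq\mathcal F$ and every $x$, there is a probability distribution $p_{V,x}$ on $\mathcal Y$ such that for every $y$ the set

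$$
V^{x,y}=\{f\in V:\ \alpha\ell(f,x,y)<1-p_{V,x}(y)\}
$$

satisfies $d_\alpha(V^{x,y})<d_\alpha(V)$.

A *guide* starts from $V=\mathcal F$ and predicts with $p_{V,x}$. To *correct* it on $(x,y)$ is to replace $V$ by $V^{x,y}$. Suppose that we correct a guide only when a fixed comparator $f$ belongs to $V^{x,y}$. Then $f$ stays in $V$, so there are at most $d_\alpha$ corrections.

Since $d_\alpha$ is nonincreasing in $\alpha$, we define

$$
\alpha^\star=\inf\{\alpha>0:\ d_\alpha<\infty\}\in[0,\infty].
$$

**Theorem 1.** For every class $\mathcal F$ and every nonnegative loss $\ell$:

1. If $\alpha>\alpha^\star$, then $\mathcal R(\alpha)<\infty$. If in addition $K<\infty$, then $\mathcal R^{\mathrm b}(\alpha)<\infty$.
2. If $0<\alpha<\alpha^\star$, there is $\kappa>0$ such that for every $T$, every learner has regret at least $\kappa T$ in (1) on some sequence of length $T$. This holds even with full information and known $T$.

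Theorem 1 follows from Theorems 2 and 5 below. It identifies $1-\alpha^\star$ as the size of the surrogate gap of a class.

At $\alpha=\alpha^\star$, both bounded and unbounded regret occur. Under the zero-one loss every finite class has $\alpha^\star=1$. A single classifier gives regret zero, while two distinct classifiers force regret of order $\sqrt T$.

## 4 Full Information Multiclass Classification

We first treat arbitrary losses and then specialize to the standard surrogates.

### 4.1 Arbitrary Losses

A *random path* in a label tree takes a uniformly random edge at each node. Let $\tau$ be its length and $k_t$ the number of edges available at step $t$. The following formula is exact for every $\alpha$, including $\alpha^\star$.

**Lemma 2.** With the supremum over all label trees,

$$
\mathcal R(\alpha)=\sup\ \mathbb E\Big[\sum_{t\le\tau}\Big(1-\frac1{k_t}\Big)-\alpha\inf_{f}L_\tau(f)\Big]. \tag{2}
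$$

Every step in (2) costs the learner at least $1/2$. In the hardest environments, the number of rounds is therefore comparable to the number of mistakes. This is why the horizon disappears from the bounds.

**Theorem 2.** For all $0<\alpha<\alpha'$ and $\varepsilon\in(0,1]$,

$$
\mathcal R(\alpha)\ge\frac12\Big(1-\frac\alpha{\alpha'}\Big)d_{\alpha'},\qquad
\mathcal R((1+\varepsilon)\alpha)\le \frac{C\,d_\alpha}{\varepsilon}.
$$

More precisely, for each $T\le d_{\alpha'}$, regret $\frac12(1-\alpha/\alpha')T$ can be forced in $T$ rounds. For every $d$, there is a class with $d_1=d$ and $\mathcal R(1+\varepsilon)\ge cd/\varepsilon$.

Both proofs are in Appendix B.1. If the comparator's loss is known to be at most $L$, tuning $\varepsilon$ gives $\alpha L+O(\sqrt{d_\alpha\,\alpha L}+d_\alpha)$ expected mistakes.

For the binary zero-one loss this bound is due to Filmus et al. (2023), and Lemma 2 extends their randomized Littlestone dimension. Our chaining argument adapts the fractional covers of Alon et al. (2021), written with relative entropies in the manner of Audibert and Bousquet (2007). A guide approximates the comparator from one side only. Such one-sided approximations appear in Hanneke et al. (2023), and Ashkezari and Ben-David (2026) use them to remove a logarithm for the zero-one loss. Theorem 2 applies to every nonnegative loss, including losses under which $\mathcal F$ is not learnable.

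### 4.2 Logistic, Hinge, and Smooth Hinge Loss

Now let each $f$ map instances to scores in $\mathbb R^K$, and let $\ell(f,x,y)=\phi(f(x),y)$. Write $m(s,y)=s_y-\max_{j\ne y}s_j$ for the margin. We consider three losses, each with an associated constant $\alpha_0<1$.

- The logistic loss is $\phi=-\log_2\big(e^{s_y}/\sum_je^{s_j}\big)$, with $\alpha_0=1/2$.
- The hinge loss is $\phi=(1-m)_+$, with $\alpha_0=1-1/K$.
- The smooth hinge loss is $\phi=1-2m$ for $m\le0$ and $\phi=(1-m)_+^2$ otherwise, with $\alpha_0=1-1/K$.

We say that $\mathcal F$ is *online learnable with regret $\rho$* if $\rho(T)=o(T)$ and some deterministic full information forecaster outputs scores $s_t$ with $\sum_{t\le T}\phi(s_t,y_t)\le\inf_fL_T(f)+\rho(T)$ for all sequences and all $T$.

**Theorem 3.** Suppose that $\mathcal F$ is online learnable with regret $\rho$ under one of these losses. Then $\alpha^\star\le\alpha_0$, and for every $\alpha>\alpha_0$,

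$$
\mathcal R(\alpha)\le\sup_{T\ge0}\Big\{\alpha\rho(T)-\Big(\frac\alpha{\alpha_0}-1\Big)\frac T2\Big\}<\infty .
$$

The proof is in Appendix B.2. For linear predictors, gradient descent has $\rho(T)=O(B\sqrt T)$. Theorem 3 then recovers Gaptron's rate $O(KB^2)$ for the hinge losses, and the rate $O(B^2)$ of Sakaue et al. (2024) for the logistic loss.

The theorem applies equally to nonparametric classes and to the norm-bounded neural networks of Rakhlin et al. (2015). It also has a statistical consequence. After $n$ independent examples from one distribution, the predictor of a uniformly chosen round has expected error at most $\inf_f\mathbb E\,\ell(f,x,y)+\mathcal R(1)/n$.

### 4.3 Binary Hinge Loss

For two labels the gap dimension is a familiar quantity. Let $\mathcal Y=\{-1,1\}$, let $\mathcal F$ consist of real-valued functions, and let $\ell=(1-yf(x))_+$. Write $\bar f$ for $f$ clipped to $[-1,1]$.

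For $\gamma\ge0$, consider complete binary trees whose nodes carry an instance $x$ and levels $a_+,a_-$ with $a_+-a_->\gamma$. Let $\mathrm{fat}_\gamma$ be the supremum of the depths of such trees in which every path is realized by some $f\in\mathcal F$. This means $\bar f(x)\ge a_+$ on positive edges and $\bar f(x)\le a_-$ on negative edges. It is the sequential fat-shattering dimension (Rakhlin et al., 2015) of the clipped class, with a strict inequality. Let $\gamma^\star=\inf\{\gamma\ge0:\mathrm{fat}_\gamma<\infty\}$.

**Theorem 4.** For $\alpha\ge1/2$ we have $d_\alpha=\mathrm{fat}_{2-1/\alpha}$. For every $\delta\in(0,1)$,

$$
\frac\delta2\,\mathrm{fat}_{1+\delta}\ \le\ \mathcal R(1)\ \le\ \frac C\delta\,\mathrm{fat}_{1-\delta}.
$$

The surrogate regret is bounded if $\gamma^\star<1$ and linear if $\gamma^\star>1$.

For a class with values in $[-1,1]$, ordinary online learnability requires $\gamma^\star=0$. Bounded surrogate regret needs much less.

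**Corollary 1.** Let the instances lie in the unit ball of a Banach space $E$, and let $\mathcal F_B$ be the linear functionals of norm at most $B$. If $E$ is superreflexive, the hinge surrogate regret of $\mathcal F_B$ is bounded for every $B$. Otherwise it is linear for every $B>3/2$.

Both results are proved in Appendix B.3.

## 5 Bandit Multiclass Classification

Exploring uniformly at a fixed rate, as Gaptron does, costs mistakes even in rounds where the label is obvious. We avoid this cost and show that the critical coefficient does not change.

### 5.1 Upper Bound

**Theorem 5.** For all $\alpha>0$ and $\varepsilon\in(0,1]$,

$$
\mathcal R^{\mathrm b}((1+\varepsilon)\alpha)\le C\,\frac{K d_\alpha}{\varepsilon}\,\log_K\frac K\varepsilon .
$$

The proof is in Appendix C.1. It passes to a Bayesian game by the minimax theorem, as in Bubeck et al. (2015), and bounds an information ratio (Russo and Van Roy, 2016). Bubeck and Sellke (2020) use such ratios for small-loss bounds, and Min and Russo (2023) use them for changing targets. Our target is the guide of the unknown comparator. The entropy of its corrections can be charged to mistakes, so $T$ never enters.

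Allen-Zhu et al. (2018) obtain small-loss bounds for finitely many experts. Filmus et al. (2024) obtain $O(Kd)$ mistakes on sequences realizable by a class of Littlestone dimension $d$. Theorem 5 contains the latter bound.

**Corollary 2.** Every class that is online learnable with full information under the logistic, hinge, or smooth hinge loss has bounded surrogate regret with bandit feedback.

This combines Theorems 1 and 3. For example, take linear predictors and the logistic loss. Theorem 3 gives $\mathcal R(2/3)=O(B^2)$, Theorem 2 gives $d_{3/4}=O(B^2)$, and Theorem 5 gives $\mathcal R^{\mathrm b}(1)=O(KB^2)$.

### 5.2 Lower Bound

Theorem 5 has a logarithm that is absent from Theorem 2. It cannot be removed, even for the zero-one loss.

**Theorem 6.** Let $K\ge3$ and $d\ge12$, and let $\ell$ be the zero-one loss.

1. For every $\varepsilon\in(0,1]$, there is a finite class of Littlestone dimension at most $d$ with
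$$\mathcal R^{\mathrm b}(1+\varepsilon)\ge c\,\frac{Kd}\varepsilon\log_K\frac K\varepsilon.$$
2. For $T\ge Kd$, the largest minimax bandit regret in $T$ rounds, over classes of Littlestone dimension at most $d$, is $\Theta\big(\sqrt{KdT\log_K(T/d)}\big)$.

The proof is in Appendix C.2. Part 2 replaces the upper bound $O(\sqrt{KdT\ln(KT)})$ of Daniely and Helbertal (2013) by the exact order. With two labels, bandit feedback reveals the label and the rate is $\sqrt{dT}$. With three labels it is $\sqrt{dT\ln(T/d)}$.

The construction combines linear functions over a finite field, as in Long (2017), with an uninformative default label, as in Erez et al. (2024). Stopping the analysis when the true parameter becomes too likely is a device used by Raz (2017).

## 6 Conclusion

Bounded surrogate regret is governed by the gap dimension. For every class and loss, the regret passes from linear to bounded at one coefficient. With finitely many labels, this coefficient is the same under full information and bandit feedback. The standard surrogates lie strictly above it whenever the class is online learnable.

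Three questions remain. At the critical coefficient itself, Lemma 2 gives the exact regret with full information, but we do not know whether bounded regret there carries over to bandit feedback. Our bounds are tight in the worst case over classes and can be loose for a particular class. Finally, it would be useful to extend the characterization to the arbitrary cost vectors of contextual bandits.

## A Details of Section 3

**Proof of Lemma 1.** Let $n=d_\alpha(V)$. For $w\in(0,1]$ put $V_{y,w}=\{f\in V:\alpha\ell(f,x,y)\le1-w\}$. Define

$$
w(y)=\sup\{w\in(0,1]:\ d_\alpha(V_{y,w})=n\},
$$

with $\sup\emptyset=0$.

Suppose that $\sum_yw(y)>1$. Then there are a finite set $S$ and numbers $w_y\in(0,1]$ with $\sum_{y\in S}w_y>1$ and $d_\alpha(V_{y,w_y})=n$. Necessarily $|S|\ge2$. Create a root $(x,S)$ with budgets $1-w_y$. Below the edge $y$, attach a tree of depth $n$ shattered by $V_{y,w_y}$. Then $V$ shatters a tree of depth $n+1$, a contradiction.

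Hence $\sum_yw(y)\le1$, and we can choose a probability distribution with $p_{V,x}(y)\ge w(y)$ for all $y$.

Suppose that $V^{x,y}$ shatters a tree of depth $n$. The tree is finite, so finitely many members of $V^{x,y}$ suffice. They all lie in $V_{y,w}$ for some $w>p_{V,x}(y)\ge w(y)$. This contradicts the definition of $w(y)$. ∎

## B Details of Full Information Multiclass Classification (Section 4)

### B.1 Details of Section 4.1

**Proof of Lemma 2.** On a random path, any learner errs at step $t$ with conditional probability at least $1-1/k_t$. Averaging (1) over the paths shows that $\mathcal R(\alpha)$ is at least the right side of (2).

For the converse, define for $g:\mathcal F\to[0,\infty)$

$$
\Phi(g)=\sup\ \mathbb E\Big[\sum_{t\le\tau}\Big(1-\frac1{k_t}\Big)-\inf_f\big(g(f)+\alpha L_\tau(f)\big)\Big].
$$

We may assume $\Phi(0)<\infty$. The function $\Phi$ is nonincreasing, and the tree with no edges gives $\Phi(g)\ge-\inf g$.

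Fix $x$ and let $g_y=g+\alpha\ell(\cdot,x,y)$. Every set $S$ of $k\ge1$ labels satisfies

$$
\Phi(g)\ge1-\frac1k+\frac1k\sum_{y\in S}\Phi(g_y).
$$

For $k=1$ this is monotonicity. For $k\ge2$, attach nearly optimal trees to a root $(x,S)$. Rearranging gives $\sum_{y\in S}(1+\Phi(g_y)-\Phi(g))\le1$ for all finite $S$. So there is a probability distribution $p$ with $p(y)\ge(1+\Phi(g_y)-\Phi(g))_+$ for every $y$.

In round $t$, use this distribution for $g=\alpha L_{t-1}$ and $x=x_t$. The probability of a mistake is at most $\Phi(\alpha L_{t-1})-\Phi(\alpha L_t)$. These terms sum to at most $\Phi(0)+\alpha\inf_fL_T(f)$. ∎

The upper bound in Theorem 2 rests on the following estimate.

**Lemma 3.** Let $d=d_\alpha<\infty$. Consider a random path in a label tree, and let $n=\mathbb E\tau$. Let $f\in\mathcal F$ depend on the whole path, and put $w_t=(1-\alpha\ell(f,x_t,y_t))_+$. Then

$$
G:=\mathbb E\sum_{t\le\tau}\Big(w_t-\frac1{k_t}\Big)\le C\sqrt{dn}.
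$$

**Proof.** If $d=0$, every $\mathcal F^{x,y}$ is empty. Then $w_t\le p_{\mathcal F,x_t}(y_t)$, and so $G\le0$. If $n\le2d$, then $G\le n\le\sqrt{2dn}$. We may therefore assume $\beta:=d/n\in(0,1/2)$. Let $\rho_j=2^j\beta$, and let $J$ be the largest $j$ with $\rho_j\le1$.

*The guides.* Given the path, run independent guides $j=0,\dots,J$. Let $p_t^j$ be the prediction of guide $j$, and let $e_t^j=(w_t-p_t^j(y_t))_+$. After step $t$, correct guide $j$ with probability $\rho_je^j_t$. A correction requires $e_t^j>0$, so it keeps $f$ in the guide's set. There are thus at most $d$ corrections, and

$$
\mathbb E\sum_te_t^j\le d/\rho_j=2^{-j}n. \tag{3}
$$

Let $\bar p_t^j\le1/k_t$ be the average of $p^j_t$ over the labels available at step $t$. Put $Z_j=\mathbb E\sum_t(p_t^j(y_t)-\bar p_t^j)$. Then $\mathbb E\sum_t(p_t^j(y_t)-w_t)\le Z_j-G$. Together with (3) and the identity $|z|=z+2(-z)_+$, this gives

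$$
G-Z_j\le2^{-j}n,\qquad \mathbb E\sum_t|p_t^j(y_t)-w_t|\le Z_j-G+2^{1-j}n. \tag{4}
$$

*Change of measure.* Let $Q$ be the law under which the path is drawn as before, but each correction happens independently with probability $\beta$. A guide whose set becomes empty predicts a fixed label.

For $u\le\rho_j$ we have $\mathrm{kl}(u,\beta)\le u\,j\ln2+2\beta$. By the chain rule and (3), the joint law of the path and the corrections of guide $j$ has relative entropy at most $(j+2)d$ with respect to $Q$. For guides $j$ and $j+1$ together, the bound is $(2j+5)d$.

Let $\xi_t=p_t^{j+1}(y_t)-p_t^j(y_t)\in[-1,1]$ and $\bar\xi_t=\bar p_t^{j+1}-\bar p_t^j$. Under $Q$, the conditional mean of $\xi_t$ given the past is $\bar\xi_t$. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, every $\lambda\in(0,1/2]$ satisfies

$$
\mathbb E_Q\exp\sum_t\big(\lambda(\xi_t-\bar\xi_t)-\lambda^2\xi_t^2\big)\le1 .
$$

Apply the inequality $\mathbb EX\le \mathrm{KL}+\ln\mathbb E_Qe^X$, then $\xi_t^2\le|\xi_t|$ and (4). We obtain

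$$
Z_{j+1}-Z_j\le\frac{(2j+5)d}\lambda+\lambda\big[(Z_j-G)+(Z_{j+1}-G)+3\cdot2^{-j}n\big]. \tag{5}
$$

The same argument with $\xi_t=p^0_t(y_t)$ and $\lambda=\sqrt\beta/2$ gives $Z_0\le2d/\lambda+\lambda n\le5\sqrt{dn}$.

*Chaining.* Put $\Delta_j=(G-Z_j)_+$, and take $\lambda=\sqrt{\rho_j}/2$ in (5). If $\Delta_j>0$, the first term in the bracket is negative and may be dropped. Then

$$
G-Z_j\le(1-\lambda)(G-Z_{j+1})+(4j+12)2^{-j/2}\sqrt{dn}.
$$

In all cases, therefore, $\Delta_j\le\Delta_{j+1}+(4j+12)2^{-j/2}\sqrt{dn}$ for $j<J$. By (4), $\Delta_J\le2^{-J}n\le2d\le2\sqrt{dn}$. Summing the convergent series gives $G\le Z_0+\Delta_0\le C\sqrt{dn}$. ∎

**Proof of Theorem 2.** *Upper bound.* Fix a tree and put $M=\mathbb E\sum_t(1-1/k_t)\ge n/2$. For any path-dependent choice of $f$ we have $\alpha\ell(f,x_t,y_t)\ge1-w_t$, and hence $\alpha\mathbb EL_\tau(f)\ge M-G$. By Lemma 3,

$$
M-(1+\varepsilon)\alpha\,\mathbb EL_\tau(f)\le(1+\varepsilon)G-\varepsilon M\le2C\sqrt{dn}-\frac{\varepsilon n}2\le\frac{2C^2d}\varepsilon .
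$$

Lemma 2 now gives the bound.

*Lower bound.* Take an $\alpha'$-shattered tree of depth $T$ and follow a random path. At each node the average budget is less than $1-1/k_t$. The comparator that realizes the path therefore has $\alpha'\mathbb EL_T(f)\le M$. Any learner makes at least $M\ge T/2$ expected mistakes. Its expected regret is thus at least $(1-\alpha/\alpha')T/2$, and some path attains this value.

*Tightness.* Take all labelings of $d$ points by two labels, with the zero-one loss. Present each point $m$ times with uniformly random labels. By Khintchine's inequality, the better label makes at most $m/2-\sqrt{m/8}$ expected errors. So (2) gives $\mathcal R(1+\varepsilon)\ge d(\sqrt{m/8}-\varepsilon m/2)$. For $\varepsilon\le1/3$, choose $m=\lfloor1/(8\varepsilon^2)\rfloor$. For larger $\varepsilon$, presenting each point once gives $d/2$. ∎

### B.2 Details of Section 4.2

**Proof of Theorem 3.** We first show that every score $s$ and every set $S$ of $k\ge2$ labels satisfy

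$$
\frac1k\sum_{y\in S}\phi(s,y)\ge\frac1{\alpha_0}\Big(1-\frac1k\Big). \tag{6}
$$

For the logistic loss, Jensen's inequality bounds the left side below by $\log_2k\ge2(1-1/k)$.

For the hinge losses, a label of highest score has margin $m^\star\ge0$, and every other label has margin at most $-m^\star$. Thus $\sum_{y\in S}m(s,y)\le0$. The two losses are at least $1-m$ and $1-2m$ respectively, so the left side of (6) is at least 1. This suffices because $k\le K$.

Run the forecaster along a random path, and let $M=\mathbb E\sum_t(1-1/k_t)\ge\mathbb E\tau/2$. By (6), its expected surrogate loss is at least $M/\alpha_0$. Hence $\mathbb E\inf_fL_\tau(f)\ge M/\alpha_0-\mathbb E\rho(\tau)$. Substituting into (2) gives the bound on $\mathcal R(\alpha)$. The lower bound of Theorem 2 then shows that $d_{\alpha'}<\infty$ for every $\alpha'>\alpha_0$. ∎

### B.3 Details of Section 4.3

**Proof of Theorem 4.** With two labels, the budgets at a node are numbers $b_+,b_-\ge0$ with $b_++b_-<1$. Put $a_+=1-b_+/\alpha$ and $a_-=-1+b_-/\alpha$. For $\alpha\ge1/2$, this is a bijection onto the pairs with

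$$
-1\le a_-<a_+\le1,\qquad a_+-a_->2-1/\alpha .
$$

Levels realized by clipped functions always lie in $[-1,1]$. Moreover, $\alpha(1-f(x))_+\le b_+$ is equivalent to $\bar f(x)\ge a_+$, and $\alpha(1+f(x))_+\le b_-$ is equivalent to $\bar f(x)\le a_-$. This proves $d_\alpha=\mathrm{fat}_{2-1/\alpha}$.

For the lower bound, and for linear regret when $\gamma^\star>1$, apply Theorem 2 with $\alpha=1$ and $\alpha'=1/(1-\delta)$. For the upper bound, apply it with $\alpha=1/(1+\delta)$ and $\varepsilon=\delta$. ∎

**Proof of Corollary 1.** If $E$ is superreflexive, its dual has an equivalent norm whose modulus of convexity is of power type (Pisier, 1975). Mirror descent then has regret $o(T)$ on $\mathcal F_B$ for convex Lipschitz losses (Srebro et al., 2011), at all horizons by the doubling trick. Theorem 3 applies.

Otherwise we use a theorem of James (1972). For every $\theta\in(0,1)$ and every $n$, there are $x_1,\dots,x_n$ in the unit ball of $E$ and $u_1,\dots,u_n$ in the dual unit ball with $u_i(x_j)=\theta\,\mathbb 1[i\le j]$.

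The functional $\frac B3(2u_i-u_1)$ belongs to $\mathcal F_B$. It takes the value $B\theta/3$ on $x_j$ for $j\ge i$, and $-B\theta/3$ for $j<i$. Binary search over $i$ gives a shattered tree of depth $\lfloor\log_2n\rfloor$ whose levels are $\min\{2,2B\theta/3\}$ apart. For $B>3/2$ and $\theta$ near 1, this yields $\gamma^\star>1$. Theorem 4 applies. ∎

## C Details of Bandit Multiclass Classification (Section 5)

### C.1 Details of Section 5.1

We start with a single round.

**Lemma 4.** Let $(\pi,y)$ be a finitely supported random pair, where $\pi$ is a probability distribution on $\mathcal Y$ and $y$ is a label. Let $\eta>0$ and $\Gamma=2K/(\eta\ln K)$. There is a random label $A$, independent of $(\pi,y)$, such that

$$
\mathbb P(A\ne y)-\mathbb E[1-\pi(y)]\le\eta\,\mathbb P(A\ne y)+\Gamma\, I\big(\pi;\mathbb 1[A=y]\mid A\big).
$$

**Proof.** Draw $z$ from $\pi$, independently of $y$ given $\pi$. The left side equals $r=\mathbb P(z=y)-\mathbb P(A=y)$. By data processing, it suffices to prove the inequality with $\iota=I(z;\mathbb 1[A=y]\mid A)$ in place of the information term. Write $s_a=\mathbb P(y=a)$.

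*Case 1: $s_a\le1/2$ for all $a$.* Let $A$ have the law of $z$, so that $\mathbb P(A\ne y)\ge1/2$. Put $\mu_a=\mathbb P(z=a)$ and $u_a=\mathbb P(y=a\mid z=a)$. Then

$$
r=\sum_a\mu_a(u_a-s_a),\qquad\iota\ge\sum_a\mu_a^2\,\mathrm{kl}(u_a,s_a).
$$

Labels with $\mu_as_a=0$ contribute nothing and are omitted. For $0<s<1/2$ and $u\ge s$, Hoeffding (1963, Theorem 1) shows that

$$
\mathrm{kl}(u,s)\ge\frac{\ln((1-s)/s)}{1-2s}\,(u-s)^2 .
$$

The coefficient is at least $\ln(1/s)$, because $-\ln(1-s)\le2s\ln(1/s)$. By continuity, $\mathrm{kl}(u,s)\ge(u-s)^2\ln(1/s)$ also holds at $s=1/2$.

At most $\sqrt K$ labels have $s_a>K^{-1/2}$. Therefore

$$
\sum_a\frac1{\ln(1/s_a)}\le\frac{2K}{\ln K}+\frac{\sqrt K}{\ln2}\le\frac{4K}{\ln K}.
$$

By Cauchy–Schwarz over the labels with $u_a>s_a$, we get $r\le\sqrt{4K\iota/\ln K}\le\eta/2+\Gamma\iota$.

*Case 2: $s_a>1/2$ for some $a$.* Let $A=a$. Put $\mu=\mathbb P(z\ne a)$. If $\mu=0$, then $r=0$. Otherwise write $\mathbb P(y=a\mid z\ne a)=1/2-\Delta$. Then

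$$
r\le\mathbb P(z\ne a,\,y\ne a)-\mathbb P(z\ne a,\,y=a)=2\mu\Delta .
$$

We may assume $\Delta>0$. Then $\mathbb P(A\ne y)\ge\mu/2$, and Pinsker's inequality gives $\iota\ge\mu\,\mathrm{kl}(1/2-\Delta,s_a)\ge2\mu\Delta^2$. Hence

$$
r\le\frac{\eta\mu}2+\frac{2\mu\Delta^2}\eta\le\eta\,\mathbb P(A\ne y)+\Gamma\iota. \qquad ∎
$$

**Proof of Theorem 5.** Let $d=d_\alpha<\infty$ and $\eta=\varepsilon/8$.

*Reduction to a prior.* A deterministic learner is a function from observed histories to $\mathcal Y$. These functions form a compact space in the product topology. Against a triple $\omega=(\text{environment},f,T)$, the payoff

$$
\sum_{t\le T}\mathbb 1[y'_t\ne y_t]-(1+\varepsilon)\alpha L_T(f)
$$

depends on finitely many coordinates of the learner, so it is continuous.

The Radon probability measures on deterministic learners form a compact convex set. The minimax theorem (Fan, 1953) applies to a bilinear payoff that is continuous on such a set. It therefore suffices to bound the expected payoff for each finitely supported prior on $\omega$, using a learner that knows the prior. Fix such a prior. All random variables below take finitely many values.

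*The guide.* Let $V_1=\mathcal F$ and $p_t=p_{V_t,x_t}$. If $p_t$ gives some label probability greater than $1-\eta$, let $\pi_t$ be the point mass on that label. Otherwise let $\pi_t=p_t$. The loss $g_t=1-\pi_t(y_t)$ satisfies

$$
g_t\in\{0\}\cup[\eta,1],\qquad(1-\eta)g_t\le1-p_t(y_t).
$$

Correct the guide in round $t$ exactly when $g_t>0$ and $f\in V_t^{x_t,y_t}$. This happens at most $d$ times. In every other round, $(1-\eta)g_t\le\alpha\ell(f,x_t,y_t)$. Thus

$$
G:=\mathbb E\sum_tg_t\le\frac{\alpha\,\mathbb EL_T(f)}{1-\eta}+d. \tag{7}
$$

*The learner.* Let $h_t$ be the observed history up to and including $x_t$, or the signal that the game has ended. The pair $(V_t,y_t)$ is a function of $\omega$ and the earlier predictions, so the learner knows its conditional law given $h_t$. It applies Lemma 4 to the conditional law of $(\pi_t,y_t)$ and predicts $y'_t=A$.

Let $o_t=\mathbb 1[y'_t=y_t]$ and $I_t=I(V_t;o_t\mid h_t,y_t')$. Let $M$ be the expected number of mistakes. Rounds after the end of the game contribute zero throughout. Since $\pi_t$ is a function of $(V_t,h_t)$,

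$$
M-G\le\eta M+\Gamma\sum_tI_t. \tag{8}
$$

*The entropy of the corrections.* Let $B_t=y_t$ if the guide is corrected in round $t$, and $B_t=\bot$ otherwise. Then $V_{t+1}$ is a function of $(V_t,B_t,x_t)$. Also, $y'_t$ is independent of $V_t$ given $h_t$. Hence

$$
H(V_{t+1}\mid h_{t+1})\le H(V_t\mid h_t)-I_t+H(B_t\mid V_t,h_t,y'_t,o_t).
$$

Since $V_1$ is constant, summing gives $\sum_tI_t\le\sum_tH(B_t\mid V_t,h_t,y'_t,o_t)$.

Call round $t$ *quiet* if $o_t=1$ and $\pi_t(y_t')=1$. The conditioning variables determine whether a round is quiet, and $B_t=\bot$ in a quiet round. Every other round has a mistake or has $g_t\ge\eta$. The expected number of rounds that are not quiet is therefore at most $M+G/\eta$.

In those rounds, code $B_t$ with probability $1-\beta$ for $\bot$ and $\beta/K$ for each label, where $\beta=\eta^2/(2\Gamma)\le1/2$. Entropy is at most the expected code length, and $-\ln(1-\beta)\le2\beta$. So

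$$
\sum_tI_t\le d\ln\frac K\beta+2\beta\Big(M+\frac G\eta\Big).
$$

We have $2\beta\Gamma=\eta^2$ and $K/\beta\le(K/\eta)^4$. Substituting into (8) gives

$$
(1-\eta-\eta^2)M\le(1+\eta)G+\frac{8Kd}\eta\log_K\frac K\eta .
$$

For $\eta\le1/8$ we have $\frac{1+\eta}{(1-\eta)(1-\eta-\eta^2)}\le1+8\eta=1+\varepsilon$. Inequality (7) completes the proof. ∎

### C.2 Details of Section 5.2

**Proof of Theorem 6, part 1.** Let $\varepsilon_0>0$ be a sufficiently small absolute constant.

For $\varepsilon>\varepsilon_0$, take all labelings of $d$ points. Give each point a uniformly random label and present it $K-1$ times. The comparator has zero loss, and the learner makes at least $d(K-1)/2$ expected mistakes. This suffices.

Now let $\varepsilon\le\varepsilon_0$ and $m=K-1$, and name the labels $0,\dots,m$. By Bertrand's postulate, choose a prime $q$ with $m/(480\varepsilon)\le q\le m/(240\varepsilon)$. Set

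$$
n=\Big\lfloor\frac{qd}{100}\log_Kq\Big\rfloor,\qquad T=\Big\lceil\frac{2nq}m\Big\rceil\le\frac{3nq}m .
$$

For small $\varepsilon_0$ we have $q\ge K$, both $q$ and $n$ are at least 32, and $n=\Theta\big(\frac{Kd}\varepsilon\log_K\frac K\varepsilon\big)$.

*The class.* The instances are pairs $x=(a,b)\in\mathbb F_q^d\times\mathbb F_q$. For $\theta\in\mathbb F_q^d$, let $f_\theta(x)=\langle\theta,a\rangle+b$ if this value lies in $\{1,\dots,m\}$, and let $f_\theta(x)=0$ otherwise.

Consider a full information learner on a realizable sequence. It predicts 0 unless the equations obtained from earlier nonzero labels determine $\langle\theta,a\rangle$, in which case it predicts correctly. Each mistake supplies a new independent equation. The Littlestone dimension is therefore at most $d$.

*The environment.* Draw $\theta$ and all $x_t$ uniformly and independently, and put $z_t=f_\theta(x_t)$. With probability $2/5$, let $y_t=0$. Otherwise let $y_t=z_t$ if $z_t\ne0$, and let $y_t$ be uniform on $\{1,\dots,m\}$ if $z_t=0$.

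Since $m\ge2$, predicting $z_t$ is correct with probability at least $1/10$ more than any other prediction. The learner's expected excess of mistakes over $f_\theta$ is thus at least

$$
\tfrac1{10}\,\mathbb E\,\#\{t:\ y'_t\ne z_t\}. \tag{9}
$$

We may fix the learner's randomness. Call a round a *trial* if $y'_t\ne0$, and a *hit* if $y'_t=z_t\ne0$.

*Early trials rarely hit.* Let $\mathbb P_0$ be the law of the observations when labels are generated as if every $z_t$ were 0. Let $\Lambda_t(\theta)$ be the likelihood ratio of the first $t$ rounds of observations under $\theta$ against $\mathbb P_0$. Call round $t$ *live* if fewer than $n$ trials precede it and $\Lambda_s(\theta)\le q^{d/2}$ for all $s<t$. Given the history before round $t$, define a measure on $\mathbb F_q^d$ by

$$
\nu_t(\theta)=q^{-d}\Lambda_{t-1}(\theta)\,\mathbb 1[t\text{ is live for }\theta].
$$

Its atoms are at most $q^{-d/2}$, and its total mass $|\nu_t|$ satisfies $\mathbb E_0|\nu_t|\le1$.

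For a uniform instance, the values $\langle\theta,a\rangle+b$ are uniform and pairwise independent across $\theta$. Put

$$
D_t=\max_{1\le i\le m}\Big|\nu_t\{\theta:f_\theta(x_t)=i\}-\frac{|\nu_t|}q\Big|.
$$

Summing the variances over $i$ gives

$$
\mathbb E_0D_t^2\le\frac mq\,\mathbb E_0\sum_\theta\nu_t(\theta)^2\le q^{-d/2}.
$$

Since $d\ge12$, it follows that $\mathbb E_0D_t\le q^{-3}$. Let $i_t\in\{1,\dots,m\}$ be any function of the history and $x_t$. By change of measure,

$$
\begin{aligned}
\mathbb P(t\text{ is a live trial},\ z_t=i_t)&=\mathbb E_0\big[\mathbb 1[y_t'\ne0]\ \nu_t\{\theta:f_\theta(x_t)=i_t\}\big]\\
&\le\frac1q\,\mathbb P(t\text{ is a live trial})+q^{-3}.
\end{aligned}
$$

The sum over $t$ is at most $n/q+Tq^{-3}\le2n/q$. Taking $i_t=y'_t$ on trials, the expected number of live hits is at most $2n/q$. Summing over constant choices of $i_t$, the expected number of live trials with $z_t\ne0$ is at most $2mn/q$.

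*The likelihood ratio stays small.* Given $\theta$, the past and $x_t$, the expected increment of $\ln\Lambda_t(\theta)$ is:

- $\mathrm{kl}(\frac35,\frac3{5m})\le\ln K$ in a hit;
- $\mathrm{kl}(0,\frac3{5m})\le\frac1m$ in any other trial with $z_t\ne0$;
- zero in all remaining rounds.

Let $\sigma\le T$ be the last live round. Then

$$
\mathbb E\ln\Lambda_\sigma\le\frac{2n}q(\ln K+1)\le\frac d{25}\ln q .
$$

Also $\mathbb E(-\ln\Lambda_\sigma)_+\le\mathbb E[1/\Lambda_\sigma]\le1$. Markov's inequality applied to $(\ln\Lambda_\sigma)_+$ gives

$$
\mathbb P(\Lambda_\sigma>q^{d/2})\le\frac2{25}+\frac2{d\ln q}\le\frac14 .
$$

Outside this event, each of the first $n$ trials is live.

*The regret.* By Markov's inequality, there are $n/2$ or more live hits with probability at most $4/q$. The number of rounds with $z_t\ne0$ is binomial with mean at least $2n$. By Chebyshev's inequality, it is below $n$ with probability at most $2/n$.

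With probability at least $1/2$, none of these three events occurs. If the learner then makes at least $n$ trials, at least $n/2$ of them are not hits. If it makes fewer than $n$ trials, it has fewer than $n/2$ hits in total, so it misses at least $n/2$ rounds with $z_t\ne0$. In both cases $y'_t\ne z_t$ at least $n/2$ times.

By (9), the expected excess of mistakes is at least $n/40$. Since $\varepsilon L_T(f_\theta)\le\varepsilon T\le n/80$, we conclude that $\mathcal R^{\mathrm b}(1+\varepsilon)\ge n/80$. ∎

**Proof of Theorem 6, part 2.** Put $\lambda=\log_K(T/d)\ge1$.

For the upper bound, let $\varepsilon=\sqrt{Kd\lambda/T}$. If $\varepsilon>1$, the trivial bound $T$ suffices. Otherwise $K/\varepsilon\le\sqrt{KT/d}\le T/d$. Theorem 5 then bounds the regret by $\varepsilon T+CKd\lambda/\varepsilon=O(\sqrt{KdT\lambda})$.

For the lower bound, the construction in part 1 has horizon $T(\varepsilon)=\Theta\big(Kd\varepsilon^{-2}\log_K(K/\varepsilon)\big)$ and forces regret $n/40$. By (9), this bound persists if the same process continues for more rounds.

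Choose the smallest $\varepsilon$ of the form $\varepsilon_02^{-i}$, with $i\ge0$, such that $T(\varepsilon)\le T$. Then $T=\Theta(T(\varepsilon))$ and $\log_K(K/\varepsilon)=\Theta(\lambda)$, so $n=\Theta(\sqrt{KdT\lambda})$. If there is no such $\varepsilon$, then $T=O(Kd)$, and the realizable example at the start of part 1 suffices. ∎
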